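# FEATURE SELECTION WITH SOFTMAX ATTENTION: SHARP RATES, SAMPLE THRESHOLDS, AND EXPONENTIAL PLATEAUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much training and data a softmax attention head needs to find the one relevant feature among $P$ binary features. The input law is arbitrary, subject to a feature-disagreement probability $\kappa>0$. Earlier guarantees for attention error $\varepsilon$ required time of order $P^3/(\kappa\varepsilon^2)$ and order $P^4\log P$ samples. We show that the worst-case population time is $\Theta((P+\varepsilon^{-2})/\max\{\kappa^2,\kappa/P\})$, and we compute the exact late-time attention profile for every identifiable input law. At fixed $\kappa$ and $\varepsilon$, empirical gradient flow succeeds with $O(\log P)$ samples, which is optimal. Its training time, however, depends sharply on the sample size $N$. For small fixed $\kappa$ and confidence $1-1/P$, the worst-case time is $\Theta(P)+\exp(\Theta(P\omega/\log(1/\omega)))$, where $\omega=\sqrt{\log P/N}$. Training therefore takes polynomial time exactly when $N=\Omega(P^2/\log^3P)$. The lower bound uses four input vectors, uniform initialization, and the model's own label noise.

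## 1 INTRODUCTION

A predictive model used for planning must be accurate on inputs that exploration may never produce. When an outcome depends on one feature of the history, an attention head achieves this by concentrating on that feature. Exploration can leave the features strongly dependent, so guarantees should hold for general input laws. We ask what concentration costs in training time and in samples.

Attention is known to learn sparse selection under specific data models (Wang et al., 2024; Marion et al., 2025), with tight population rates for Gaussian inputs (Zhang et al., 2025; 2026). The closest work is Anonymous (2027), which treats a one-sparse logistic model under arbitrary binary input laws. Its Theorem 7 shows that positive feature disagreement characterizes identification and implies convergence from uniform attention. Its Theorem 44 and Corollary 45 extend this to empirical gradient flow. Those proofs keep the relevant score largest throughout training, and they give no lower bound on time. Appendix F discusses further work and the origins of our tools.

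We make the population theorem sharp and characterize the empirical flow, including the regime in which the relevant feature loses its lead. The table fixes the logistic coefficient. Its last two rows also fix $\varepsilon$ and a small $\kappa$, and use confidence $1-1/P$.

| Worst case over input laws | Anonymous (2027) | This paper |
|---|---|---|
| Population training time | $O\big(P^3/(\kappa\varepsilon^2)\big)$ | $\Theta\big((P+\varepsilon^{-2})/\max\{\kappa^2,\kappa/P\}\big)$ |
| Samples for eventual success | $O(P^4\log P)$ | $\Theta(\log P)$ |
| Samples for success in polynomial time | $O(P^4\log P)$ | $\Theta(P^2/\log^3P)$ |

Our main result, Theorem 6, gives the training time between these two sample thresholds, up to constants in the exponent. We also obtain a planning guarantee from a number of exploratory episodes logarithmic in $P$. *All proofs appear in the appendix.*

## 2 Model, Training Dynamics, and Feature Disagreement

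We use the one-sparse model of Anonymous (2027). Its loss separates over stage–action queries, so we consider one query until Section 5.

Let $P\ge2$ and $\lambda>0$. An input $Z\in\{-1,1\}^P$ has law $D$. Its label $Y\in\{-1,1\}$ satisfies
$$\Pr(Y=1\mid Z)=\operatorname{sigmoid}(\lambda Z_\star)\tag{1}$$
for an unknown coordinate $\star$. The learner has scores $B\in\mathbb R^P$ and attention weights $\alpha=\operatorname{softmax}(B)$, and it predicts $\operatorname{sigmoid}(\lambda\alpha^\top Z)$. The loss is
$$\mathcal L(B)=-\lambda^{-2}\,\mathbb E\log\operatorname{sigmoid}(\lambda Y\alpha^\top Z),$$
where $\mathbb E$ is either the population expectation or the average over $N$ independent examples. Gradient flow $\dot B=-\nabla\mathcal L(B)$ and gradient descent both start at $B=0$. The factor $\lambda^{-2}$ sets the unit of time: for a query of weight $w$, our time is $w\lambda^2$ times that of Anonymous (2027).

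Write $\varepsilon=1-\alpha_\star$, $p_\lambda=\operatorname{sigmoid}(\lambda)$, and $\gamma=4p_\lambda(1-p_\lambda)\in(0,1)$. The largest total-variation prediction error over the cube is $p_\lambda-\operatorname{sigmoid}(\lambda(1-2\varepsilon))$, which lies in $[\gamma\lambda\varepsilon/2,\lambda\varepsilon/2]$. Upper and lower bounds on $\varepsilon$ therefore both transfer to uniform prediction.

Let $I$ be the set of irrelevant coordinates and $X_j=\mathbf 1\{Z_j\ne Z_\star\}$. For $i,j\in I$, define
$$G_{ij}=\mathbb E_D[X_iX_j],\qquad \kappa_D=\min_{j\in I}G_{jj},\qquad \mu_D=\min_{y\ge0,\ \|y\|_1=1}y^\top Gy.$$
The identification condition is $\kappa_D>0$. Put $\mu_\kappa=\max\{\kappa^2,\kappa/(P-1)\}$.

**Lemma 1** (Disagreement matrix)**.** *If $\kappa_D\ge\kappa>0$, then $\mu_\kappa\le\mu_D\le\kappa_D$. Every $y\in(0,\infty)^I$ satisfies*
$$\sum_{j\in I}\frac{y_j}{(Gy)_j}\le\frac1{\mu_D}.$$

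Below, $\nu$ denotes any number with $0<\nu\le\gamma\mu_D$. When $\kappa_D\ge\kappa$, one may take $\nu=\gamma\mu_\kappa$ or the dimension-free value $\nu=\gamma\kappa^2$.

## 3 Population Training under General Input Distributions

**Theorem 2** (Sharp population training time)**.** *Let $0<\varepsilon_0\le1/4$.*

*(i) If $\kappa_D>0$, population gradient flow has $\varepsilon(t)\le\varepsilon_0$ for all $t\ge(16P+4\varepsilon_0^{-2})/\nu$. Gradient descent with any step size $\eta>0$ has $\varepsilon\le\varepsilon_0$ at every iteration*
$$n\ge\frac{32P+4\varepsilon_0^{-2}}{\eta\nu}+\log_2P+2.$$

*(ii) For every $P\ge2$ and $\kappa\in(0,1]$, there is a law with $\kappa_D=\kappa$ for which $\varepsilon(t)>\varepsilon_0$ whenever $t<(P+\varepsilon_0^{-2})/(120\mu_\kappa)$. The same holds for gradient descent with $\eta\le1$ and $t=\eta n$.*

At fixed $\kappa$, the dimension only causes an initial delay. The theorem also improves the bound for the sign-paired design of Anonymous (2027, Theorem 6). There $\mu_D=1/(P-1)$, so the time falls from $O(P^3\varepsilon_0^{-2})$ to $O(P^2+P\varepsilon_0^{-2})$.

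**Proposition 3** (Exact late-time profile)**.** *If $\kappa_D>0$, the equations $y_j(Gy)_j=1$, $j\in I$, have a unique positive solution $y^*$. Population gradient flow satisfies $\sqrt{2\gamma Pt}\,\alpha_j(t)\to y_j^*$ for every $j\in I$.*

Thus the residual attention is proportional to the vector that scales $G$ to a doubly stochastic matrix.

## 4 Finite Samples and the Time–Sample Trade-off

For empirical gradient flow, let $T_0=\inf\{t:\alpha_\star(t)\ge1/2\}$. For $0<d<1$, define
$$\Lambda(d)=\frac{Pd}{\log(1/d)}.$$

**Theorem 4** (Convergence from logarithmically many samples)**.** *Let $\kappa_D>0$, $\delta\in(0,1)$, and $d=\lambda^{-1}\sqrt{2\log(3P/\delta)/N}$. Suppose $d\le\nu/32$. With probability at least $1-\delta$, the time $T_0$ is finite and*
$$\varepsilon(t)\le\max\Big\{\frac{16d}{\nu},\ \Big[4+\frac{\nu(t-T_0)}{16}\Big]^{-1/2}\Big\}\qquad\text{for all }t\ge T_0.$$
*On the same event:*

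*(a) $T_0\le64P/\nu$ if $d<\gamma\kappa_D/(2P)$;*

*(b) $T_0\le CP\nu^{-2}\exp(CPd/\nu^3)$, where $C$ is an absolute constant;*

*(c) $T_0\le C_\nu\big(P+e^{C_\nu\Lambda(d)}\big)$, where $C_\nu$ depends only on $\nu$.*

Order $\log P$ samples are necessary for any learner. With uniform inputs and uniformly random $\star$, the labels take at most $2^N$ values given the inputs, so an estimator of $\star$ succeeds with probability at most $2^N/P$.

The exponential term in (c) is also necessary.

**Theorem 5** (Exponential plateau caused by label noise)**.** *For each $\lambda>0$ there are $\kappa_0,c,C>0$ with the following property. If $P\ge C$ and $N^{-1/2}\le d\le c$, there is a law $D$ on four input vectors, with $\kappa_D\ge\kappa_0$, such that*
$$\Pr\Big\{T_0\ge c\big(P+e^{c\Lambda(d)}\big)\Big\}\ge e^{-CNd^2}.$$

Taking $d=N^{-1/2}$ gives a delay of $\exp(\Omega(P/(\sqrt N\log N)))$ with constant probability. Population training on the same law takes time $O(P)$.

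The construction uses conservation of $\sum_jB_j$. Noise first lets a block of $m\asymp\Lambda(d)$ irrelevant features overtake the relevant one. Two decoy features then overtake the block. Each block score falls by a constant, and the decoys absorb a total score of order $m$. The relevant feature is left with exponentially small attention and an exponentially small gradient.

To combine the two theorems, fix $\lambda,\kappa,\varepsilon_0$. Let $T^*(P,N,\delta)$ be the infimum of all $T$ such that, for every $D$ with $\kappa_D\ge\kappa$,
$$\Pr\{\varepsilon(t)\le\varepsilon_0\text{ for all }t\ge T\}\ge1-\delta.$$

**Theorem 6** (Worst-case empirical training time)**.** *Fix $\lambda>0$, $0<\kappa\le\kappa_0(\lambda)$, and $0<\varepsilon_0\le1/2$. There are $c,C>0$ such that, whenever $P\ge C$, $0<\delta\le1/P$, and $N\ge C\log(1/\delta)$,*
$$c\big(P+e^{c\Lambda(\omega)}\big)\le T^*(P,N,\delta)\le C\big(P+e^{C\Lambda(\omega)}\big),\qquad\omega=\sqrt{\frac{\log(1/\delta)}N}.$$
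*In particular, at $\delta=1/P$, the time $T^*$ is bounded by a polynomial in $P$ if and only if $N=\Omega(P^2/\log^3P)$.*

The upper bound holds for every $\kappa>0$. The lower bound needs some restriction on $\kappa$, because the plateau disappears when $\kappa>1/2$ (Appendix C.1).

## 5 Planning from Exploratory Episodes

Consider a finite controlled process with horizon $H$ and rewards in $[0,1]$. Each of its $n_{\rm q}$ stage–action queries $\mathsf u$ has two known reward–observation outcomes. Given the history and the action, the outcome follows (1), where $Z$ is a fixed function of the history and $\star$ depends on $\mathsf u$.

Collect $N_{\rm ep}$ independent episodes under a fixed behavior policy. Let $\rho_{\mathsf u}>0$ be the probability that an episode contains query $\mathsf u$. Let $D_{\mathsf u}$ be the conditional input law, and assume $\nu_{\mathsf u}=\gamma\mu_{D_{\mathsf u}}>0$. Train one score vector per query by gradient flow on the pooled loss. Let $\widehat\pi_t$ be obtained by backward induction in the learned model.

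**Corollary 7** (Episode requirement for planning)**.** *There is an absolute constant $C$ such that, if*
$$N_{\rm ep}\rho_{\mathsf u}\ge\frac C{\nu_{\mathsf u}^2}\max\Big\{\frac1{\lambda^2},\frac{H^4}{\varepsilon_{\rm val}^2}\Big\}\log\frac{6Pn_{\rm q}}\delta\quad\text{for every }\mathsf u,$$
*then, with probability at least $1-\delta$, the value of $\widehat\pi_t$ is within $\varepsilon_{\rm val}$ of optimal for all sufficiently large $t$.*

This replaces the factor $P^4/\kappa^2$ in Corollary 45 of Anonymous (2027) by $\min\{\kappa^{-4},P^2\kappa^{-2}\}$.

## 6 Limitations

The finite-sample theorems concern gradient flow with fixed values and fixed features. The plateau is a worst-case property of this algorithm and does not imply computational hardness, since the loss is convex in $\alpha$. We have not optimized the dependence of the finite-sample bounds on $\kappa$ and $\lambda$. At constant confidence, the exponents in Theorems 4 and 5 differ by a factor of order $\sqrt{\log P}$ when $N$ is a power of $P$. We do not address the multi-head results of Anonymous (2027).

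### AI USE STATEMENT

This paper was written by an AI system. Its claims rest on the proofs below, and no experiments were run.

# A Score Dynamics and Basic Inequalities

*Proof of Lemma 1.* For $y\ge0$, Jensen's inequality gives $y^\top Gy=\mathbb E(y^\top X)^2\ge\kappa^2\|y\|_1^2$. Keeping only the diagonal gives $y^\top Gy\ge\kappa\|y\|_1^2/(P-1)$. Testing coordinate vectors gives $\mu_D\le\kappa_D$.

Set $w_j=y_j/(Gy)_j$. By the arithmetic–geometric mean inequality and the symmetry of $G$,
$$\mu_D\|w\|_1^2\le w^\top Gw\le\frac12\sum_{i,j}G_{ij}y_iy_j\big[(Gy)_i^{-2}+(Gy)_j^{-2}\big]=\|w\|_1.\qquad\square$$

In the deterministic arguments below, $G$, $\kappa_D$, $\mu_D$, and $\nu$ refer to the training input law, which may be empirical. Vectors multiplied by $G$ are restricted to $I$.

Write $a=\alpha_\star$, $M=\sum_j\alpha_jX_j$, and $J=\mathbf 1\{Y=Z_\star\}$. Under (1), $J$ is Bernoulli$(p_\lambda)$ and independent of $Z$. Since $\alpha^\top Z=Z_\star(1-2M)$, the derivative of one example's loss with respect to $M$ is $\psi(M)-\xi$, where
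$$\psi(M)=\tfrac2\lambda\big[p_\lambda-\operatorname{sigmoid}(\lambda(1-2M))\big],\qquad\xi=\tfrac2\lambda(p_\lambda-J).$$
We have $\psi(0)=0$, $\psi'(0)=\gamma$, and $\gamma\le\psi'\le1$ on $[0,1]$. Define
$$q_j=\mathbb E[\psi(M)X_j],\qquad e_j=\mathbb E[\xi X_j],\qquad r_j=q_j-e_j.$$
All three vanish at $j=\star$. The noise $e_j$ is constant in time and is zero in the population. A bar denotes an $\alpha$-weighted sum, as in $\bar r=\sum_j\alpha_jr_j$. The softmax derivative gives
$$\dot B_j=-\alpha_j(r_j-\bar r),\qquad\dot B_\star-\dot B_j=(a-\alpha_j)\bar r+\alpha_jr_j.\tag{2}$$
This vector field is smooth and bounded, so the flow exists for all time. By Lemma 1,
$$\gamma(G\alpha)_j\le q_j\le(G\alpha)_j,\qquad\bar q\ge\nu\varepsilon^2,\qquad\sum_{j\in I}\frac{\alpha_j}{q_j}\le\frac1\nu.\tag{3}$$

Call $\alpha$ *ordered* if $a\ge\alpha_j$ for all $j$. Put $x=a/\varepsilon$. For $j\in I$, put $\pi_j=\alpha_j/\varepsilon$ and $v_j=(a-\alpha_j)\bar q+\alpha_jq_j$.

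**Lemma 8** (Harmonic mean of the gap velocities)**.** *If $\alpha$ is ordered, then every $v_j$ is positive and*
$$\sum_{j\in I}\frac{\pi_j}{v_j}\le\frac2{\nu a\varepsilon^2}.$$
*If also $\max_j|e_j|\le d$, the flow satisfies $\dot x/x\ge a\varepsilon(\nu\varepsilon/2-2d)$.*

*Proof.* Ordering gives $v_j\ge a\min\{\bar q,q_j\}>0$. Hence, by (3),
$$\sum_{j\in I}\frac{\alpha_j}{v_j}\le\frac1a\Big(\frac\varepsilon{\bar q}+\sum_{j\in I}\frac{\alpha_j}{q_j}\Big)\le\frac2{a\nu\varepsilon}.$$
Since $1/x=\sum_{j\in I}e^{B_j-B_\star}$, we have $\dot x/x=\sum_j\pi_j(\dot B_\star-\dot B_j)$. Jensen's inequality gives $\sum_j\pi_jv_j\ge\nu a\varepsilon^2/2$. Noise changes each gap velocity by at most $(a-\alpha_j)d\varepsilon+\alpha_jd=ad(\varepsilon+\alpha_j)\le2ad\varepsilon$. □

Define $\Theta(x)=\int_{1/(P-1)}^x(1+w)^3w^{-2}\,dw$. It vanishes at initialization and satisfies
$$\frac d{dt}\Theta(x)=\frac{\dot x/x}{a\varepsilon^2}.\tag{4}$$
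The integrand lies between $w^{-2}$ and $8w^{-2}$ for $w\le1$, and between $1+w$ and $4(1+w)$ for $w\ge1$. Thus, for $\varepsilon_0\le1/4$,
$$\Theta(1)\le8P,\qquad P+\tfrac14\varepsilon_0^{-2}\le\Theta(\varepsilon_0^{-1}-1)\le8P+2\varepsilon_0^{-2}.\tag{5}$$

# B Population Proofs

*Proof of Theorem 2.* All gap velocities are positive at ordered points. Both algorithms therefore remain ordered, and $x$ increases. For the flow, Lemma 8 and (4) give $\Theta(x(t))\ge\nu t/2$, so (5) proves the claim.

For a descent step from $x$ to $x^+$, use $e^{-z}\le1/(1+z)$ and then Jensen's inequality for the concave function $z\mapsto z/(z+\eta)$:
$$\frac x{x^+}=\sum_j\pi_je^{-\eta v_j}\le\sum_j\pi_j\frac{v_j^{-1}}{v_j^{-1}+\eta}\le\frac1{1+\eta\nu a\varepsilon^2/2}.$$
Therefore $x^+-x\ge\eta\nu x^2/(2(1+x)^3)$. While $x<1$, at most $16/(\eta\nu w)+1$ iterates lie in any interval $[w,2w)$. Summing over $w=2^k/(P-1)$ shows that $x\ge1$ after at most $32P/(\eta\nu)+\log_2P+1$ steps. Each later step increases $\varepsilon^{-2}=(1+x)^2$ by at least $\eta\nu a^2\ge\eta\nu/4$. This proves (i).

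For (ii), let the $X_j$, $j\in I$, be independent Bernoulli$(\kappa)$ variables. By symmetry, $\alpha_j=\varepsilon/(P-1)$ and $q_j=\bar q/\varepsilon$. Consequently
$$\bar q\le\varepsilon^2\Big(\kappa^2+\frac\kappa{P-1}\Big)\le2\mu_\kappa\varepsilon^2,\qquad v_j=\frac P{P-1}a\bar q\le4\mu_\kappa a\varepsilon^2.$$
The flow thus has $\Theta(x(t))\le4\mu_\kappa t$. For descent with $\eta\le1$, we have $\log(x^+/x)=\eta v_j\le1$. On $[x,ex]$, the function $(1+w)^3/w$ is at most $e^2/(a\varepsilon^2)$. One step therefore increases $\Theta$ by at most $4e^2\eta\mu_\kappa\le30\eta\mu_\kappa$. The lower bound in (5) finishes both cases. □

*Proof of Proposition 3.* For $z\in\mathbb R^I$, let
$$V(z)=\tfrac12\sum_{i,j}G_{ij}e^{z_i+z_j}-\sum_jz_j.$$
The entries of $G$ are nonnegative and its diagonal is positive, so $V$ is strictly convex and coercive. With $y_j=e^{z_j}$, we have $\partial_jV=y_j(Gy)_j-1$. This proves that $y^*$ exists and is unique.

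Now take $y_j(t)=\sqrt{2\gamma Pt}\,\alpha_j/a$ and $z_j=\log y_j$. Theorem 2 shows that $y(t)$ is bounded and $a\to1$. Since $\psi(M)=\gamma M+O(M^2)$,
$$tv_j=\frac{y^\top Gy+y_j(Gy)_j}{2P}+o(1).$$
Using $t\dot z_j=1/2-tv_j$ and $|I|=P-1$, we obtain
$$\frac{dz}{d\log t}=-\frac{(\mathrm{Id}+\mathbf 1\mathbf 1^\top)\nabla V}{2P}+o(1),\qquad\frac{dV}{d\log t}\le-\frac{\|\nabla V\|^2}{2P}+o(1)\|\nabla V\|.$$
For each $\tau>0$, convexity and coercivity bound $\|\nabla V\|$ away from zero on $\{V\ge\min V+\tau\}$. At late times, $V$ therefore decreases at a fixed rate in $\log t$ on this set. Hence $V\to\min V$ and $y(t)\to y^*$. □

# C Upper Bounds for Empirical Gradient Flow

We first prove a deterministic statement.

**Proposition 9** (Bounded noise)**.** *Suppose $\max_j|e_j|\le d$, where $0<d\le\nu/16$. Then $T_0<\infty$, and for $t\ge T_0$,*
$$\varepsilon(t)\le\max\{8d/\nu,\ [4+\nu(t-T_0)/8]^{-1/2}\}.$$
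*Moreover,*
$$T_0\le240P\nu^{-2}e^{4800Pd/\nu^3},\qquad T_0\le C_\nu\big(P+e^{C_\nu\Lambda(d)}\big).$$
*If $d<\gamma\kappa_D/P$, then $T_0\le32P/\nu$.*

### C.1 Ordered trajectories

Every point with $\varepsilon\le1/2$ is ordered. When $8d/\nu\le\varepsilon\le1/2$, Lemma 8 gives $\dot x/x\ge\nu a\varepsilon^2/4$. Hence $\frac d{dt}\varepsilon^{-2}\ge\nu a^2/2\ge\nu/8$, which proves the bound for $t\ge T_0$.

Suppose $d<\gamma\kappa_D/P$. At an ordered point with $\alpha_j=a$, the gap velocity is $ar_j\ge a(\gamma\kappa_D/P-d)>0$. The trajectory thus stays ordered. Lemma 8 and (4) give $\frac d{dt}\Theta\ge\nu/4$ before $T_0$, so $T_0\le32P/\nu$.

The same argument applies if $\kappa_D>1/2$ and $d<\gamma(2\kappa_D-1)/2$. In that case $G_{ij}\ge2\kappa_D-1$, so $r_j>0$ for every $j\in I$ before $T_0$.

### C.2 Inverse weights and a change of clock

We now drop ordering and work up to time $T_0$, so that $\varepsilon\ge1/2$. Define
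$$u_j=e^{-B_j},\qquad W=\sum_j\frac1{u_j},\qquad s(t)=\int_0^t\frac{dt'}{W(t')}.$$
Then $\alpha_j=1/(u_jW)$ and $t=\int W\,ds$. Primes on functions denote derivatives in $s$. By (2),
$$u_j'=r_j-\bar r,\qquad|u_j'|\le2,\qquad\prod_ju_j=1,\qquad W\ge P.\tag{6}$$
The product is conserved because $\sum_j\dot B_j=0$, and the last inequality follows from it.

By (3), $\bar r\ge\varepsilon(\nu\varepsilon-d)\ge\nu/5$. Since $u_\star$ starts at $1$ and remains positive,
$$u_\star'\le-\nu/5,\qquad s\le5/\nu,\qquad u_j\le11/\nu.\tag{7}$$

Put $h=5d/\nu$ and $y_j(s)=\int_0^s\alpha_j$. Integrating $(u_j-u_\star)'=r_j$ gives
$$u_j+h\ge u_\star+\gamma(Gy)_j\qquad(j\in I).\tag{8}$$
Applying Lemma 1 to $y$ yields
$$\sum_{j\in I}\frac{y_j}{u_j+h}\le\frac1\nu.\tag{9}$$

For $s\le1/4$, all $u_j$ lie in $[1/2,3/2]$, so $W\le2P$ and $\alpha_j\ge1/(3P)$. Thus $y_j\ge1/(12P)$ for $s\ge1/4$. Combining the two ranges of $s$, we have at all times
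$$\sum_{j\in I}\frac1{u_j+h}\le\frac{12P}\nu,\qquad\sum_{j\in I:\,u_j\ge h}\frac1{u_j}\le\frac{24P}\nu.\tag{10}$$

Note that $2h<1$. While $u_\star\ge2h$, (8) gives $u_j\ge h$ for all $j$. Since $\varepsilon\ge1/2$, (10) then gives
$$W\le W_1:=48P/\nu.$$
This first phase takes training time at most $5W_1/\nu$. If it lasts until $T_0$, both general bounds on $T_0$ follow.

Otherwise, let $s_1$ be defined by $u_\star(s_1)=2h$. By (7), every later $s$ satisfies $s-s_1\le10h/\nu$. The numbers $\log(u_j(s)/u_j(s_1))$ sum to zero, and the $j$th is at most $2(s-s_1)/u_j(s_1)$. Each is therefore at least $-2(s-s_1)W_1$. It follows that
$$W\le W_1e^{20hW_1/\nu}=W_1e^{4800Pd/\nu^3}.\tag{11}$$
Integrating over $s\le5/\nu$ proves that $T_0$ is finite and gives its first bound.

### C.3 The sharp exponent

We claim that
$$W\le C_\nu Pe^{C_\nu\Lambda(d)}.\tag{12}$$
If $d$ exceeds a fixed positive threshold depending on $\nu$, this follows from (11). We may therefore assume that $h$ is sufficiently small in terms of $\nu$. Set
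$$\ell=\log(1/h),\qquad K_1=2\cdot576^2/\nu^4,\qquad\theta=K_1h/\ell\le h,\qquad W_2=480P/\nu^2.$$
Consider the potential
$$\Phi=\sum_j\log(u_j+\theta)=\sum_j\log(1+\theta/u_j).$$
It satisfies $\log(1+\theta W)\le\Phi\le\theta W$.

We show that $\Phi'=\sum_j(r_j-\bar r)/(u_j+\theta)$ is negative whenever $W\ge W_2$. At such a time, $s>s_1\ge1/4$. The term $j=\star$ is negative. Call $j\in I$ *heavy* if $u_j(s)\le\sqrt h$, and *light* otherwise.

**Heavy coordinates.** Since $(u_j-u_\star)'\ge-d$, a heavy coordinate has $u_j(s_1)\le3h+\sqrt h\le h^{1/3}$. Using $W\le W_1$ and $|u_j'|\le2$ on $[0,s_1]$,
$$y_j(s)\ge\frac1{2W_1}\int_0^{s_1}\frac{|u_j'|}{u_j}\ge\frac\ell{6W_1}.$$
By (9), the heavy coordinates contribute to $\Phi'$ at most
$$\frac{2h}\theta\sum_{\rm heavy}\frac1{u_j+h}\le\frac{2\ell}{K_1}\cdot\frac{6W_1}{\nu\ell}=\frac{P\nu^2}{1152}.$$

**Light coordinates.** By (10), at most $24P\sqrt h/\nu$ coordinates are heavy. Hence at least $P/4$ are light, and (7) gives
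$$U:=\sum_{\rm light}\frac1{u_j+\theta}\ge\frac{P\nu}{48}.$$
We split the sum in $r_j\le d+\sum_{i\in I}G_{ji}\alpha_i$ according to the size of $u_i$. By (10), the coordinates with $u_i\ge h$ have total attention at most $24P/(\nu W_2)=\nu/20$. If $u_i<h$, then (8) and $y_j\ge1/(12P)$ give $\sum_jG_{ij}\le24Ph/\gamma$. The light coordinates therefore contribute at most
$$U\Big(d+\frac\nu{20}-\frac\nu5\Big)+\frac1{\sqrt h}\cdot\frac{24Ph}\gamma\le-\frac{P\nu^2}{576}+\frac{24P\sqrt h}\nu.$$

For small $h$, the two contributions have a negative sum. Now $\Phi(0)\le\theta P<\theta W_2$, and $\Phi\ge\theta W_2$ forces $W\ge W_2$. Thus $\Phi\le\theta W_2$ throughout, and
$$W\le(e^{\theta W_2}-1)/\theta\le W_2e^{\theta W_2}.$$
Since $\theta W_2\le C_\nu\Lambda(d)$, this proves (12).

The second phase has clock length at most $10h/\nu$. Its training time is therefore at most $C_\nu Pd\,e^{C_\nu\Lambda(d)}$. If $de^{C_\nu\Lambda(d)}\le1$, this is at most $C_\nu P$. Otherwise $\log(1/d)\le C_\nu\Lambda(d)$, so $Pd\le C_\nu\Lambda(d)^2$, and this factor can be absorbed into the exponential. Proposition 9 follows. □

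### C.4 Sampling

*Proof of Theorem 4.* Here $G,\kappa_D,\mu_D,\nu$ are population quantities. Put $L=\log(3P/\delta)$. Each $\xi X_j$ is centered and lies in an interval of length $2/\lambda$. Hoeffding's inequality gives $\max_j|e_j|\le d$ except with probability $2Pe^{-L}=2\delta/3$.

Since $\lambda\gamma=\lambda/\cosh^2(\lambda/2)\le1$, the hypothesis $d\le\nu/32$ implies $N\mu_D^2\ge4L$. By Hoeffding's inequality again, every empirical entry satisfies $\widehat G_{ij}\ge G_{ij}-\mu_D/2$ except with probability $P^2e^{-2L}\le\delta/3$. The empirical values of $\mu_D$ and $\kappa_D$ are then at least half their population values. Apply Proposition 9 with $\nu/2$ in place of $\nu$. □

# D Proof of the Exponential Plateau

### D.1 Construction

Set $\zeta=\gamma/48$ and $K=2e^{3+160/\gamma}$. Choose $0<\rho\le1/10$ so small that
$$\beta:=\frac{\gamma\zeta\rho}{432K^2}\ge\frac{400K^2\rho^2}\gamma.$$
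Choose an integer $m_0\ge4/\beta$ with $e^{m_0}\ge1+40/(\gamma\rho)$. These constants depend only on $\lambda$. Throughout, $d$ is sufficiently small and $P$ is sufficiently large in terms of $\lambda$. Put
$$m=\max\{1,\lfloor\beta\Lambda(d)/64\rfloor\},\qquad n=P-m-3.$$

Divide $I$ into a *bulk* of $n$ coordinates, a *block* of $m$ coordinates, and two *decoys*, numbered $1$ and $2$. The four inputs have $Z_\star=1$ and the following disagreement indicators.

| Input $k$ | Bulk | Block | Decoy 1 | Decoy 2 | Probability |
|---|---|---|---|---|---|
| 0 | 1 | 0 | 0 | 0 | remainder |
| 1 | 0 | 1 | 0 | 1 | $3\rho/2$ |
| 2 | 0 | 1 | 1 | 0 | $3\rho/2$ |
| 3 | 0 | 0 | 1 | 1 | $3\zeta\rho/2$ |

This law has $\kappa_D\ge\kappa_0:=\rho$.

Let $p_k=N_k/N$ be the empirical frequency of input $k$. Let $e^{(k)}$ be $N^{-1}$ times the sum of $\xi$ over the examples with that input. Define $\mathcal E$ to be the event that
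$$p_0\ge\tfrac12,\qquad p_1,p_2\in[\rho,2\rho],\qquad p_3\in[\zeta\rho,2\zeta\rho],$$
$$e^{(0)}\in[-d,0],\qquad e^{(1)},e^{(2)}\in[3d,4d],\qquad e^{(3)}\in[d,2d].$$

Since $N\ge d^{-2}$ is large, the frequency conditions hold with probability at least $1/2$. Condition on inputs that satisfy them. The four counts of $J=1$ are independent Binomial$(N_k,p_\lambda)$ variables, with $N_k\ge\zeta\rho N$. Each noise condition confines one count to an interval of length $\lambda Nd/2$, within $2\lambda Nd$ of its mean. That interval lies in $(0,N_k)$ and contains at least $\lambda Nd/4$ integers.

For $0<j<N_k$, the standard binomial estimate (Ash, 1965, Lemma 4.7.1) gives
$$\Pr\{\mathrm{Bin}(N_k,p_\lambda)=j\}\ge\frac{e^{-N_k\mathrm{KL}(j/N_k\|p_\lambda)}}{\sqrt{2N_k}}\ge\frac1{\sqrt{2N}}\exp\Big(-\frac{4(j-N_kp_\lambda)^2}{\gamma N_k}\Big).$$
The second inequality uses $\mathrm{KL}\le\chi^2$. Each noise condition thus has probability at least $ce^{-CNd^2}$. Since $Nd^2\ge1$, enlarging $C$ gives
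$$\Pr(\mathcal E)\ge e^{-CNd^2}.\tag{13}$$

### D.2 Reduced dynamics

Work on $\mathcal E$. Appendix C applies with $\nu=\gamma\rho^2$, noise level $8d$, and $h=40d/\nu$. In particular $T_0$ is finite. All clock times below lie in $[0,s_{\rm end}]$, where $s_{\rm end}=s(T_0)$.

For $s\le1/4$, (6) gives $a\le2/P<1/2$ and $W\ge P$. Hence
$$T_0\ge P/4.\tag{14}$$
If $m<m_0$, then $\Lambda(d)$ is bounded, and (13) and (14) prove Theorem 5. Assume from now on that $m\ge m_0$.

Put $f=m/P\le\beta d/(64\log(1/d))$. For small $d$,
$$n\ge P/2,\qquad f\le d/10,\qquad f\log(K/f)\le\beta d/32.\tag{15}$$

Scores within the bulk remain equal, as do scores within the block. Write $A$ and $b$ for the total attention of these groups. Write $u_A,r_A$ and $u_b,r_b$ for their per-coordinate quantities. The values of $M$ on the four inputs are
$$M_0=A,\qquad M_1=b+\alpha_2,\qquad M_2=b+\alpha_1,\qquad M_3=\alpha_1+\alpha_2.$$
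With $R_k=p_k\psi(M_k)-e^{(k)}$, we have
$$r_A=R_0,\qquad r_b=R_1+R_2,\qquad r_1=R_2+R_3,\qquad r_2=R_1+R_3.$$
In particular, $r_A\ge\gamma A/2$ and $r_b,r_1,r_2\le4\rho$. Also,
$$f\frac{u_A}{u_b}\le\frac bA\le2f\frac{u_A}{u_b}.\tag{16}$$
Conservation of the product and (7) give $\log u_A\ge-4f\log(11/\nu)$, so $u_A\ge1/2$ throughout.

Define
$$g_i=u_b-u_i\quad(i=1,2),\qquad g=\min\{g_1,g_2\},\qquad S=b+\alpha_1+\alpha_2.$$
Then $g_i'=R_i-R_3$. The inequality $g>0$ means that both decoy scores exceed the block score.

### D.3 Formation of the plateau

**Step 1: a lower bound on the drift of $g$.** If $g_i$ attains the minimum, the other decoy has at least as much attention as decoy $i$, so $M_i\ge S/2$. Thus, almost everywhere,
$$g'\ge\gamma\rho S/2-2\zeta\rho S-3d\ge\gamma\rho S/4-3d.\tag{17}$$

**Step 2: if $g\le f$, then $u_\star\ge f$ and $a\le1/m$.** Integrating (17) gives
$$\int_0^sR_3\le2\zeta\rho\int_0^sS-d\,s\le\frac{g+3d\,s}6-d\,s=\frac g6-\frac{d\,s}2.$$
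We also have $u_b-u_\star=g_1+g_2+2\int_0^sR_3$ and $u_b>\max_ig_i$. Therefore $u_\star\ge d\,s-4g/3$.

For $s\ge1/4$ and $g\le f$, this is at least $f$ by (15). For $s\le1/4$, we already know that $u_\star\ge1/2$. Finally, $a=1/(u_\star W)\le1/(fP)=1/m$.

**Step 3: if $g\le0$, $u_b\ge f/K$, and $u_A\le2$, then $u_b'\le-\beta$.** By symmetry of the assumptions, suppose $g_1\le0$. Then $\alpha_1\le b/m$. Step 2 gives $a\le1/m$, and (16) gives $b\le4KA$. Since $e^{(2)}\ge e^{(3)}$,
$$r_2-r_b=R_3-R_2\ge\gamma\zeta\rho\alpha_2-4\rho b.$$
Expand $-u_b'=\sum_j\alpha_j(r_j-r_b)$. The terms $j=1$ and $j=\star$ together contribute at least $-4/m$. Hence
$$\begin{aligned}-u_b'&\ge\frac\gamma2A^2+\gamma\zeta\rho\alpha_2^2-20K\rho A-\frac4m\\&\ge\frac\gamma4A^2+\gamma\zeta\rho\alpha_2^2-\frac{400K^2\rho^2}\gamma-\frac4m.\end{aligned}$$
The weights sum to one, so $5KA+\alpha_2\ge1-2/m\ge1/2$. Thus $\max\{A,\alpha_2\}\ge1/(12K)$. The positive terms total at least $3\beta$, and each negative term has size at most $\beta$.

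**Step 4: the block reaches $u_b=f/K$, and $u_A\le2$ throughout.** Whenever $g_1,g_2\le0$, we have $M_1,M_2\le2b$, so
$$g_i'\le4\rho b-d\le b-d.\tag{18}$$
Both derivatives are negative at $s=0$, where $b=f$. Let $\sigma_1$ be the first positive time at which $\max_ig_i=0$, $u_b=f/K$, or $s=s_{\rm end}$. Step 2 excludes $\sigma_1=s_{\rm end}$, because $a=1/2$ there.

On $[0,\sigma_1]$, every coordinate outside the bulk has $u_j\ge f/K$. Conservation gives $\log u_A\le4f\log(K/f)$, so $u_A\le3/2$. Step 3 and (16) now give $u_b'\le-\beta$ and $b\le4f/u_b$ on this interval.

If $\sigma_1\le1/4$, then $b\le8f<d$ on the interval, and (18) gives $g_i(\sigma_1)<0$. If $\sigma_1>1/4$, then (15) and (18) give
$$g_i(\sigma_1)\le\frac{4f}\beta\log\frac Kf-\frac d4\le-\frac d8<0.$$
Therefore $u_b(\sigma_1)=f/K$.

By (8), $u_\star(\sigma_1)\le f+h$. By (7), $s_{\rm end}-\sigma_1\le5(f+h)/\nu\le1/4$. Since $|u_A'|\le2$, we obtain $u_A\le2$ up to $s_{\rm end}$.

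**Step 5: the decoys displace the block in a short clock interval.** At $s_{\rm end}$, Step 2 forces $u_b>g>f$. Let $\sigma_3$ be the first time after $\sigma_1$ with $u_b=f$. Let $\sigma_2$ be the last time before $\sigma_3$ with $u_b=f/K$. Then $u_b'(\sigma_2)\ge0$, so Step 3 forces $g(\sigma_2)>0$.

On $[\sigma_2,\sigma_3]$ we have $g<u_b\le f$. Step 2 gives $a\le1/4$, and (16) gives $A\le2b$. Hence $S\ge1/4$, and (17) gives $g'\ge\gamma\rho/20$ for small $d$. Since $g$ starts positive and stays below $f$,
$$\sigma_3-\sigma_2\le\frac{20f}{\gamma\rho}.\tag{19}$$

**Step 6: conservation makes $W$ exponentially large.** Fix $s\in[\sigma_3-f/4,\sigma_3]$. On this interval $u_b\ge f/2$, so the interval lies after $\sigma_2$. Between $\sigma_2$ and $s$, the quantity $m\log u_b$ increases by at least
$$m\log(K/2)=3m+160m/\gamma.$$
Meanwhile,
$$u_A'=(1-A)r_A-br_b-\alpha_1r_1-\alpha_2r_2\ge-4\rho.$$
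By (19) and $u_A\ge1/2$, the quantity $n\log u_A$ decreases by at most $160m/\gamma$. Conservation of $u_\star u_1u_2u_A^nu_b^m$ therefore gives
$$(u_\star u_1u_2)(s)\le e^{-3m}(u_\star u_1u_2)(\sigma_2).$$

Since $g(\sigma_2)>0$, both $u_1(\sigma_2)$ and $u_2(\sigma_2)$ are below $f$. Step 2 gives $u_\star(s)\ge f$, so (6) and (19) give
$$u_\star(\sigma_2)\le\Big(1+\frac{40}{\gamma\rho}\Big)u_\star(s)\le e^mu_\star(s).$$
It follows that $u_1(s)u_2(s)\le f^2e^{-2m}$, and hence $W(s)\ge e^m/f$.

Integrating over the interval of length $f/4$ yields $T_0\ge e^m/4$. Together with (13) and (14), this proves Theorem 5. □

# E Proofs of the Trade-off and the Planning Bound

*Proof of Theorem 6.* For the upper bound, apply Theorem 4 with $\nu=\gamma\kappa^2$. Since $\delta\le1/P$, its parameter $d$ is comparable to $\omega$. The sample-size condition makes $\omega$ small, so $\Lambda(d)\asymp\Lambda(\omega)$ and $16d/\nu\le\varepsilon_0$. The error then stays at most $\varepsilon_0$ after time $T_0+16/(\nu\varepsilon_0^2)$, and part (c) gives the claim.

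For the lower bound, let $C_1$ be the constant $C$ of Theorem 5 and take $d=\omega/\sqrt{2C_1}$. For large $P$, we have $Nd^2\ge1$. The plateau has probability at least $\sqrt\delta>\delta$, and $\varepsilon>1/2\ge\varepsilon_0$ before $T_0$.

Finally, $T^*$ is polynomially bounded exactly when $\Lambda(\omega)=O(\log P)$. Since $\Lambda$ is increasing, this is equivalent to $\omega=O(\log^2P/P)$. At $\delta=1/P$, that condition is $N=\Omega(P^2/\log^3P)$. □

*Proof of Corollary 7.* Because $\lambda\nu_{\mathsf u}\le1$, a Chernoff bound shows that query $\mathsf u$ appears in at least $N_{\rm ep}\rho_{\mathsf u}/2$ episodes, except with probability $\delta/(2n_{\rm q})$. The action is chosen before the outcome. Hence, conditional on which episodes contain $\mathsf u$, its examples are independent draws from $D_{\mathsf u}$ and (1).

Pooling only rescales time for each query. Apply Theorem 4 to each query with failure probability $\delta/(2n_{\rm q})$, and take a union bound. For large $t$, every conditional outcome law then has total-variation error at most $\tau=\varepsilon_{\rm val}/(H(H+1))$.

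We finish with the standard simulation argument, as in Anonymous (2027, Lemma 37). For a fixed policy, the value error with $k$ steps remaining satisfies $\Delta_k\le k\tau+\Delta_{k-1}$. Thus $\Delta_H\le H(H+1)\tau/2$. A policy that is optimal in the learned model loses at most $2\Delta_H\le\varepsilon_{\rm val}$. □

# F Additional Related Work

**Tools.** The model, the gap identity in (2), and the observation that label noise adds a constant vector to the gradient in $\alpha$ come from Anonymous (2027). When $G$ is a graph adjacency matrix plus the identity, $1/\mu_D$ is the independence number (Motzkin & Straus, 1965). In that case, the sum inequality in Lemma 1 is the weighted Caro–Wei inequality used by Mannor & Shamir (2011, Lemma 3). Conservation of the score sum and the variables $e^{-B_j}$ appear in Lattimore (2026b). Varre et al. (2026) use these variables to prove order preservation. Statistical errors of order $\sqrt{\log P/N}$ over a simplex are familiar from convex aggregation (Juditsky & Nemirovski, 2000). Our contribution is to show that the softmax flow reaches this accuracy and to determine how long it takes.

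**Slow softmax dynamics.** Mei et al. (2020a; 2020b) analyze convergence rates and plateaus for softmax policy gradient. Li et al. (2021) prove exponential convergence time with exact gradients on specially constructed Markov decision processes. Lattimore (2026a) shows that gradient noise can cause linear regret in a bandit diffusion when the learning rate is too large. Theorem 5 concerns a single softmax and a fixed, correctly specified sample. The population flow is fast on the same instance, so the plateau is caused by sampling alone.
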